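\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal one-step error estimates for Newton's method for cone inclusion
problems under an affine invariant majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Newton's method with least-norm steps for a cone inclusion on a reflexive
Banach space, under Robinson's condition and a Kantorovich-type affine invariant
majorant condition. These hypotheses were known to give $R$-linear convergence.
We prove that they give $Q$-linear convergence, and that the best factor valid at
every step is $0.7552\ldots$, whereas it is $1/2$ for nonsingular equations. The
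distance to the solution set behaves differently. One step can multiply it by
$(1+\sqrt2)/2$, this factor is optimal, and the distance can increase infinitely
often. Under the Lipschitz-like condition we describe all possible sequences of
step lengths and distances to the solution set. The extremal examples use
non-Euclidean norms. In Hilbert spaces the distance always contracts and, under
the Lipschitz-like condition, the error is at least halved at every step.
\end{abstract}

\section{Introduction}\label{sec:int}
Let $F$ be a differentiable function between Banach spaces $\X$ and $\Y$, and let
$C\subset\Y$ be a closed convex cone. The inclusion problem
\begin{equation}\label{eq:inc}
\mbox{find } x \mbox{ such that } F(x)\in C
\end{equation}
covers nonlinear equations, where $C=\{0\}$, and systems of inequalities, where
$C$ is an orthant. Robinson \cite{Rob} extended Newton's method to \eqref{eq:inc}
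by taking a shortest step that solves the linearized inclusion.

For nonsingular equations, the hypotheses of Kantorovich's theorem control the
error at every step. Under a majorant condition, Ferreira and Svaiter \cite{FS09}
proved that the iterates and their limit $x_*$ satisfy
\begin{equation}\label{eq:half}
\|x_*-x_{k+1}\|\le\tfrac12\|x_*-x_k\|,\qquad k=0,1,\ldots.
\end{equation}
They also proved a $Q$-quadratic inequality for every $k$ when the smallest zero
of the majorant function is simple. $Q$-linear convergence is known as well for
strongly regular generalized equations \cite{FSi17}. In both settings the
linearized problem has a locally unique solution.

Affine invariant analyses of Robinson's method were given by Li and Ng \cite{LN}
and by Ferreira \cite{Fer}. See \cite{FGO} for convex composite optimization and
\cite{FSi} for inexact steps. The conclusions of \cite{Fer} are weaker than those
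of \cite{FS09} in two places: \eqref{eq:half} is replaced by $R$-linear
convergence, and the $Q$-quadratic inequality by a bound on an upper limit. The
argument for equations breaks down because it shows only that $x_*$ is close to
\emph{some} solution of the linearized inclusion, which need not be $x_{k+1}$.

In this paper we determine how much of the loss can be recovered. Under the
hypotheses of \cite[Theorem~7]{Fer} we prove the following.
\begin{itemize}
\item Inequality \eqref{eq:half} is false in general. It holds with $1/2$ replaced
by a constant $q_*=0.7552\ldots$, and no smaller constant serves for all problems
and all $k$ (Theorem~\ref{th:lim}). The upper limit in the $Q$-quadratic estimate
of \cite{Fer} cannot be replaced by a supremum (Remark~\ref{r:quad}).
\item The distance to the solution set need not converge $Q$-linearly. It can
increase infinitely often, already for one quadratic and one linear inequality in
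three variables with the $\ell^1$ norm. The largest possible one-step factor is
$(1+\sqrt2)/2$ (Theorem~\ref{th:dist}).
\item For quadratic majorant functions, three inequalities describe exactly which
sequences of step lengths and distances occur (Theorem~\ref{th:all}). Every
estimate on these quantities that is valid for all such problems follows from them.
\item In Hilbert spaces the distance contracts by the factor $\sqrt3/2$
(Theorem~\ref{th:dist}), and \eqref{eq:half} holds for every cone if the majorant
function is quadratic (Theorem~\ref{th:hil}).
\end{itemize}
We know of no earlier result of these kinds for inclusions. One ingredient, the
lower bound for the error in terms of the step, goes back for equations to Gragg
and Tapia \cite{GT}. Theorem~\ref{th:all} is in the spirit of the description of
the convergence curves of GMRES in \cite{GPS}, although the proofs are unrelated.

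The idea behind Theorem~\ref{th:lim} is that a poor first step forces the sequence
to return towards its starting point. There the problem is well conditioned, so
the remaining steps are short. In the examples we prescribe the sequence first
and then write, for each step, an inequality that makes this step a shortest one.

Section~\ref{sec:not} fixes the notation and defines $q_*$. Section~\ref{sec:main}
states and proves the estimates for general majorant functions.
Section~\ref{sec:spec} treats the Lipschitz-like condition, and
Section~\ref{sec:fin} lists what is left open.

\subsection{Notation and auxiliary results}\label{sec:not}
Open and closed balls are written $B(x,t)$ and $B[x,t]$. We put
$t_+:=\max\{t,0\}$ and
\[
c:=\sqrt2-1 .
\]
Throughout, $\X$ is reflexive, $\Omega\subseteq\X$ is open, $F:\Omega\to\Y$ is
continuously Fr\'echet differentiable, and $S:=\{x\in\Omega: F(x)\in C\}$. For
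$x,z\in\Omega$ and $y\in\Y$ let
\[
p_x(y):=\inf\{\|d\| : y+F'(x)d\in C\},\qquad E(x,z):=F(z)-F(x)-F'(x)(z-x).
\]
In the notation of \cite{Fer}, $p_x(y)=\|T_x^{-1}(-y)\|$. The function $p_x$ is
sublinear, vanishes on $C$, and satisfies $p_x(F'(x)d)\le\|d\|$. Consequently
\begin{equation}\label{eq:low}
p_x(F(x))\le\|z-x\|+p_x(-E(x,z)),\qquad z\in S.
\end{equation}
\emph{Robinson's condition} at $x$ is $F'(x)\X-C=\Y$. It implies that $p_x$ is
finite and continuous \cite[Corollary~5C.2]{DR}.

A \emph{Newton sequence} is any sequence such that, for all $k\ge0$,
\[
F(x_k)+F'(x_k)(x_{k+1}-x_k)\in C,\qquad \|x_{k+1}-x_k\|=p_{x_k}(F(x_k)).
\]
If it converges to $x_*$, we write
\begin{gather*}
r_k:=\|x_{k+1}-x_k\|,\qquad \lambda_k:=\sum_{j\ge k}r_j,\qquad m_k:=\|x_k-x_0\|,\\
e_k:=\|x_*-x_k\|,\qquad \delta_k:=\operatorname{dist}(x_k,S).
\end{gather*}
If $r_k=0$, the sequence is constant from $x_k$ on, and all our estimates at that
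index are trivial. Comparison with a geometric series gives the implication
\begin{equation}\label{eq:geo}
r_j\le\bar r<1/\kappa,\quad r_{k+1}\le\kappa r_k^2\ \ (k\ge j)
\quad\Longrightarrow\quad \lambda_j\le(1/\bar r-\kappa)^{-1}.
\end{equation}

We now construct the step lengths of the extremal example.

\begin{proposition}\label{pr:rho}
Let $0<b\le1/2$, $c_b:=\sqrt{1+2b}-1$ and $\rho_1:=b^2/(2-2b)$. There are positive
numbers $\rho_2,\rho_3,\ldots$ such that, with $P_k:=\sum_{j\ge k}\rho_j$,
\begin{equation}\label{eq:rho}
\rho_{k+1}=\frac{\rho_k^2}{2(1-c_b-P_{k+1})}\quad(k\ge1),\qquad
P_2\le\frac{4}{15}\rho_1\le\frac1{15}.
\end{equation}
\end{proposition}
\begin{proof}
Note that $\rho_1\le1/4$. Consider the sequences with first term $\rho_1$ and
$0\le\rho_k\le\rho_1^{2^{k-1}}$. They satisfy
$P_2\le\rho_1^2/(1-\rho_1^2)\le4\rho_1/15$. As $c_b+1/15<1/2$, the denominators in
\eqref{eq:rho} exceed $1$. So the right-hand side of the recursion defines an
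order preserving map of this set of sequences into itself. Its iterates from
$(\rho_1,0,0,\ldots)$ increase to a fixed point, whose terms are positive.
\end{proof}

For the sequence so obtained with $b=1/2$, where $c_b=c$ and $\rho_1=1/4$, define
\[
q_*:=P_1/c .
\]
Numerically, $\rho_2\approx0.059756$, $\rho_3\approx0.003064$,
$\rho_4\approx0.000008$ and $q_*=0.7552\ldots$. The proofs need only
\[
3/4<q_*<1 .
\]
The upper bound holds because $P_1\le19/60<c$. For the lower bound, $1-c<0.586$
and \eqref{eq:rho} give in turn $\rho_2>0.053$, $\rho_2>0.058$ and
$\rho_3>0.0028$. Hence $P_1>0.3108>3c/4$.

\begin{lemma}\label{l:comp}
Let $\hat e\ge c$, and let $\hat r_k\ge0$ $(k\ge1)$ with $\hat r_1\le1/4$. Suppose
that for each $k\ge2$ there is $n_k\ge1$ such that
\[
n_k\hat r_k\le\hat r_{k-1}^2,\qquad n_k\ge2\Big(1-\hat e-\sum_{j\ge k}\hat r_j\Big).
\]
Then $\sum_{k\ge1}\hat r_k\le q_*\hat e$.
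\end{lemma}
\begin{proof}
The $\hat r_k$ are summable and at most $1/4$. Take $\{\rho_k\}$ for $b=1/2$, and put
\[
\epsilon:=\hat e-c,\qquad D:=\sum_{k\ge1}(\hat r_k-\rho_k)_+,\qquad \nu_k:=2(1-c-P_k).
\]
The first term of $D$ is zero, and $\nu_k-n_k\le2(\epsilon+D)$. For $k\ge2$,
\[
\hat r_k-\rho_k\le\frac{\hat r_{k-1}^2-\rho_{k-1}^2+\rho_k(\nu_k-n_k)}{n_k}
\le\tfrac12(\hat r_{k-1}-\rho_{k-1})_++2\rho_k(\epsilon+D).
\]
Summing the positive parts gives $D\le D/2+2(\epsilon+D)/15$, that is,
$D\le4\epsilon/11$. Therefore $\sum_k\hat r_k\le P_1+D\le q_*(c+\epsilon)$.
\end{proof}

\section{One-step analysis for Newton's method}\label{sec:main}
We first recall the hypotheses of \cite{Fer}. A continuously differentiable
$f:[0,R)\to\R$ is a \emph{majorant function} for $F$ at $\tilde x$ if
$B(\tilde x,R)\subseteq\Omega$,
\begin{equation}\label{eq:maj}
p_{\tilde x}\big([F'(z)-F'(x)]d\big)\le
\big[f'(\|x-\tilde x\|+\|z-x\|)-f'(\|x-\tilde x\|)\big]\|d\|
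\end{equation}
whenever $d\in\X$ and $\|x-\tilde x\|+\|z-x\|<R$, and
\begin{itemize}
\item[{\bf h1)}] $f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $f$ has a zero in $(0,R)$.
\end{itemize}
We say that {\bf (H)} holds if Robinson's condition holds at $\tilde x$, $f$ is a
majorant function for $F$ at $\tilde x$, and $p_{\tilde x}(F(\tilde x))\le f(0)$.
Newton sequences always start at $x_0=\tilde x$. Under {\bf (H)} each of them
converges to a point of $S$, by \cite[Theorem~7]{Fer}.

\begin{theorem}\label{th:lim}
Under {\bf (H)}, every Newton sequence satisfies
\[
\|x_*-x_{k+1}\|\le q_*\|x_*-x_k\|,\qquad k=0,1,\ldots .
\]
The constant is optimal: there are a problem satisfying {\bf (H)} with
$f(t)=(1-t)^2/2$ and a Newton sequence for it with $e_1=q_*e_0>0$. In this problem
$F$ is a polynomial of degree two and $\X$ is isomorphic to a Hilbert space.
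\end{theorem}

\begin{theorem}\label{th:dist}
Under {\bf (H)}, every Newton sequence satisfies
\begin{equation}\label{eq:dist}
e_k\le(1+\sqrt2)\,\delta_k,\qquad \delta_{k+1}\le\frac{1+\sqrt2}{2}\,\delta_k,
\qquad k=0,1,\ldots .
\end{equation}
If $\X$ is a Hilbert space, then $\delta_{k+1}\le(\sqrt3/2)\,\delta_k$.

The constants in \eqref{eq:dist} are optimal. In $\R^3$ with the $\ell^1$ norm,
the system
\begin{equation}\label{eq:sys}
\tfrac12(1-s-u-v)^2-v^2\le0,\qquad u+v\le0
\end{equation}
satisfies {\bf (H)} at $(s,u,v)=(c,-c,0)$ with $f(t)=(1-t)^2/2$. One Newton
sequence from this point gives equality in both parts of \eqref{eq:dist} for
$k=0$. Another one has $\limsup_k\delta_{k+1}/\delta_k=(1+\sqrt2)/2$.
\end{theorem}

The inequalities are proved in Section~\ref{sec:conv}. The examples are given in
Sections~\ref{sec:opt} and~\ref{sec:lip}.

\subsection{The majorant function}
Let $t_*$ be the smallest zero of $f$. Put $\sigma:=-f'$, and let $M$ be the right
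derivative of $f'$. The function $\sigma$ is concave and decreasing, and it is
positive on $[0,t_*)$. Newton's method for $f$ is
\[
t_0:=0,\qquad \sigma_k:=\sigma(t_k),\qquad a_k:=f(t_k)/\sigma_k,\qquad
t_{k+1}:=t_k+a_k,
\]
and $\{t_k\}$ increases strictly to $t_*$ \cite[Corollary~11]{Fer}.

\begin{proposition}\label{pr:f}
For $0\le t<t_*$ and $k\ge0$:
\begin{itemize}
\item[i)] $M(t)(t_*-t)\le\sigma(t)$ and $2M(t)f(t)\le\sigma(t)^2$;
\item[ii)] $f(t_{k+1})\le a_k(\sigma_k-\sigma_{k+1})/2$ and $\sigma_{k+1}\ge\sigma_k/2$;
\item[iii)] $f(t_{k+1})\le f(t_k)/4$, $a_{k+1}\le a_k/2$ and $t_*-t_{k+1}\le a_k$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $\tau=t_*-t$. Convexity of $f'$ gives $0\ge f'(t_*)\ge-\sigma(t)+M(t)\tau$ and
$0=f(t_*)\ge f(t)-\sigma(t)\tau+M(t)\tau^2/2$. These imply i).

Next, $f(t_{k+1})=\int_{t_k}^{t_{k+1}}(\sigma_k-\sigma(t))\,dt$. The integrand is
convex and vanishes at $t_k$, which gives the first part of ii). Its slope is at
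most $M(t_{k+1})$, so by i)
\[
(\sigma_k-\sigma_{k+1})^2\le2M(t_{k+1})f(t_{k+1})\le\sigma_{k+1}^2 .
\]
This is the second part. The first two inequalities of iii) follow from ii), and
the third follows by summation.
\end{proof}

\subsection{Relationship between the majorant function and the Newton sequence}
Assume {\bf (H)}. We use three results of \cite{Fer}. By its Theorem~7,
\begin{equation}\label{eq:K1}
r_k\le a_k,\qquad m_k\le t_k,\qquad \delta_k\le e_k\le\lambda_k\le t_*-t_k .
\end{equation}
By its Proposition~12 and Lemma~6, if $\|x-\tilde x\|\le t<t_*$, then Robinson's
condition holds at $x$ and
\begin{equation}\label{eq:K2}
p_x\le p_{\tilde x}/\sigma(t).
\end{equation}
By its Lemma~13, if $\|x-\tilde x\|\le t<s<R$ and $\|z-x\|\le s-t$, then
\begin{equation}\label{eq:K3}
p_{\tilde x}(\pm E(x,z))\le\big[f(s)-f(t)-f'(t)(s-t)\big]\frac{\|z-x\|^2}{(s-t)^2}.
\end{equation}
That lemma is stated for one sign. The other follows by applying it to
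$x\mapsto2F'(\tilde x)x-F(x)$. By \eqref{eq:K1}, only solutions in
$B[\tilde x,t_*]$ matter in computing $\delta_k$.

\begin{lemma}\label{l:steps}
For $k\ge0$ and $\max\{m_k,m_{k+1}\}\le t<t_*$,
\begin{gather}
\sigma(m_{k+1})\,r_{k+1}\le f(t_{k+1}),\label{eq:O1}\\
\sigma(m_{k+1})\,r_{k+1}\le\tfrac12M(t)\,r_k^2,\label{eq:O2}\\
r_{k+1}\le\frac{r_k^2}{2(t_*-t)}.\label{eq:O3}
\end{gather}
\end{lemma}
\begin{proof}
Since $F(x_{k+1})-E(x_k,x_{k+1})\in C$, inequality \eqref{eq:K2} gives
$\sigma(m_{k+1})r_{k+1}\le p_{\tilde x}(E(x_k,x_{k+1}))$. Now \eqref{eq:K3}, applied
with the pair $t_k<t_{k+1}$, proves \eqref{eq:O1}. Applying \eqref{eq:maj} on short
pieces of a segment, and letting their length tend to zero, we get
\begin{equation}\label{eq:lip}
p_{\tilde x}\big([F'(z)-F'(x)]d\big)\le M(t)\|z-x\|\|d\|,\qquad x,z\in B[\tilde x,t].
\end{equation}
Integration yields $p_{\tilde x}(\pm E(x,z))\le M(t)\|z-x\|^2/2$, and so
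\eqref{eq:O2}. Finally, \eqref{eq:O3} follows from
$M(t)\le\sigma(t)/(t_*-t)$ and $\sigma(t)\le\sigma(m_{k+1})$.
\end{proof}

\begin{lemma}\label{l:restart}
If $r_k>0$, then {\bf (H)} holds at $x_k$ with the majorant function
\[
g(t):=r_k+\frac{f(t_k+t)-f(t_k)}{\sigma_k},\qquad 0\le t<R-t_k .
\]
\end{lemma}
\begin{proof}
We argue as in \cite[Proposition~17]{Fer}. Conditions {\bf h1} and {\bf h2} are
clear, and {\bf h3} holds because $g(t_*-t_k)=r_k-a_k\le0$. Robinson's condition
and \eqref{eq:maj} at $x_k$ follow from $m_k\le t_k$, from \eqref{eq:K2}, and from
the fact that the convex function $f'$ has nondecreasing increments. Finally,
$p_{x_k}(F(x_k))=r_k=g(0)$.
\end{proof}

\begin{remark}\label{r:norm}
By Lemma~\ref{l:restart}, an estimate that does not involve $f$ need only be proved
for $k=0$ and $r_0=f(0)=t_1$. Moreover, {\bf (H)} is preserved when the norm of
$\X$ is multiplied by $\kappa>0$ and $f$ is replaced by $\kappa f(\cdot/\kappa)$.
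So we may choose the unit of length.
\end{remark}

\begin{lemma}\label{l:GT}
For all $k\ge0$ we have $\lambda_{k+1}\le r_k$ and $\delta_k\ge2c\,r_k$.
\end{lemma}
\begin{proof}
Let $k=0$ and $r_0=t_1=1/2$. Then $\lambda_1\le t_*-t_1\le a_0=r_0$. Let $z\in S$
and $\delta:=\|z-x_0\|\le1/2$. By \eqref{eq:low}, \eqref{eq:K3} and
$f(t_1)\le1/8$,
\[
1/2\le\delta+f(t_1)(\delta/t_1)^2\le\delta+\delta^2/2 .
\]
Hence $\delta\ge c$. Since $c<1/2$, this proves $\delta_0\ge c$.
\end{proof}

\subsection{Convergence rates}\label{sec:conv}
\begin{proof}[Proof of the inequalities in Theorem~\ref{th:dist}]
Lemma~\ref{l:GT} gives $e_k\le2r_k\le\delta_k/c$ and
$\delta_{k+1}\le r_k\le\delta_k/(2c)$. This is \eqref{eq:dist}.

Let $\X$ be a Hilbert space, $k=0$, $x_0=0$ and $r_0=t_1$. Take $z\in S$ with
$\|z\|\le t_*$. We have $F(0)+F'(0)z=F(z)-E(0,z)$. So, by \eqref{eq:K3}, the point
$z$ is within $(t_*-t_1)\|z\|^2/t_*^2$ of the closed convex set
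$\{d:F(0)+F'(0)d\in C\}$. The least-norm element of this set is $x_1$, so
$\langle d,x_1\rangle\ge r_0^2$ on it. Therefore
\[
\delta_1^2\le\|z-x_1\|^2\le\|z\|^2-r_0^2+\frac{2t_1(t_*-t_1)}{t_*^2}\|z\|^2
\le\tfrac32\|z\|^2-r_0^2 .
\]
Since $\delta_1\le r_0$, we obtain $2\delta_1^2\le\frac32\delta_0^2$.
\end{proof}

The next lemma shows that after a poor first step the sequence never gets farther
from $x_0$ than $x_1$ is.

\begin{lemma}\label{l:loc}
If $r_0=t_1$ and $\lambda_1>\frac34e_0$, then $m_k\le t_1$ for all $k$.
\end{lemma}
\begin{proof}
Choose the unit of length so that $a_1=1$. Proposition~\ref{pr:f} gives
\[
t_1\ge2,\qquad a_2\le\tfrac12,\qquad \lambda_2\le t_*-t_2\le1,\qquad \lambda_3\le\tfrac12 .
\]
For $k\ge2$ we have $m_k\le e_0+\lambda_k\le\frac43(1+\lambda_2)+\lambda_k$, while
$t_*\ge3+\lambda_2$. Hence
\begin{equation}\label{eq:loc}
m_k-t_1\le\tfrac73\lambda_2-\tfrac23,\qquad
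t_*-m_k\ge\tfrac53-\tfrac13\lambda_2-\lambda_k,\qquad k\ge2 .
\end{equation}
It therefore suffices to prove $\lambda_2<2/7$.

For $k\ge3$, \eqref{eq:loc} gives $t_*-m_k\ge5/6$. It follows that
$\sigma(m_3)\ge5\sigma_2/6$, by monotonicity if $m_3\le t_2$ and by concavity on
$[t_2,t_*]$ otherwise. By \eqref{eq:O1} and $f(t_3)\le f(t_2)/4$, we get
$r_3\le3a_2/10\le3/20$. By \eqref{eq:O3}, $r_{k+1}\le3r_k^2/5$ for $k\ge3$. So
\eqref{eq:geo} gives $\lambda_3<1/6$, and hence $\lambda_2<2/3$.

Suppose that $\lambda:=\lambda_2\in[2/7,2/3]$, and put
$v:=(7\lambda-2)/3\in[0,8/9]$. Since $m_2\le t_1+v$ and $\sigma_2\ge\sigma_1/2$,
concavity on $[t_1,t_2]$ gives $\sigma(m_2)\ge\sigma_1(1-v/2)$. Also
$f(t_2)\le f(t_1)/4=\sigma_1/4$. Thus \eqref{eq:O1}, \eqref{eq:O3} and
\eqref{eq:loc} give
\[
r_2\le\frac1{4-2v},\qquad r_{k+1}\le\frac{3}{10-8\lambda}\,r_k^2\quad(k\ge2).
\]
By \eqref{eq:geo}, $1/\lambda\ge4-2v-3/(10-8\lambda)$, that is,
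\[
\frac1\lambda+\frac{14}{3}\lambda+\frac{3}{10-8\lambda}\ge\frac{16}{3}.
\]
The left-hand side is convex on $[2/7,2/3]$. Its values at the endpoints are
$47/9$ and $331/63$, both less than $16/3$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{th:lim}]
Let $k=0$ and $r_0=t_1=1/2$. We prove the stronger inequality
$\lambda_1\le q_*e_0$. As $q_*>3/4$, we may assume $\lambda_1>\frac34e_0$. Then
$m_k\le1/2$ for all $k$ by Lemma~\ref{l:loc}, and $e_0\ge c$ by Lemma~\ref{l:GT}.

Put $\mu:=4a_1\in(0,1]$, so that $f(t_1)=\mu\sigma_1/4$. Items i) and ii) of
Proposition~\ref{pr:f} give $M(t_1)\le2\sigma_1/\mu$ and
$\mu\sigma_1\le1-\sigma_1$. By concavity on $[0,1/2]$,
\[
\sigma(m_k)\ge\sigma_1+(1-\sigma_1)(1-2m_k)\ge\sigma_1n_k,\qquad
n_k:=1+\mu(1-2m_k)\ge1 .
\]
Define $\hat r_k:=r_k/\mu$ and $\hat e:=\mu e_0+(1-\mu)/2$. Then $\hat r_1\le1/4$
and $\hat e\ge c$. Inequality \eqref{eq:O2} with $t=t_1$ gives
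$n_k\hat r_k\le\hat r_{k-1}^2$. From $m_k\le e_0+\lambda_k$ we get
\[
n_k\ge2(1-\hat e-\mu\lambda_k)\ge2\Big(1-\hat e-\sum_{j\ge k}\hat r_j\Big).
\]
Lemma~\ref{l:comp} now yields $\lambda_1\le q_*\mu\hat e$. Finally,
$e_0-\mu\hat e=(1-\mu)\big[(1+\mu)e_0-\mu/2\big]\ge0$, because $e_0\ge1/4$.
\end{proof}

\subsection{Optimality of the factor $q_*$}\label{sec:opt}
The case $b=1/2$ of the next proposition completes the proof of
Theorem~\ref{th:lim}.

\begin{proposition}\label{pr:ex}
Let $0<b\le1/2$, and let $c_b$, $\rho_k$, $P_k$ be as in Proposition~\ref{pr:rho}.
There is a problem satisfying {\bf (H)} with $f(t)=t^2/2-t+b$ that has a Newton
sequence with $e_0=c_b$ and $e_1=P_1$. In it, $F$ is a polynomial of degree two
and $\X$ is isomorphic to a Hilbert space.
\end{proposition}
\begin{proof}
Put $\rho_0:=b$, $\xi_0:=0$, $\xi_1:=b$, $\xi_k:=c_b+P_k$ for $k\ge2$, and
$\omega_k:=1-\xi_k\in[1/2,1]$. Then
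\begin{equation}\label{eq:om}
\omega_{k+1}\rho_{k+1}=\rho_k^2/2\quad(k\ge0),\qquad
|\xi_k-b|\le\omega_1\rho_1\quad(k\ge2).
\end{equation}
The inequality holds because $\xi_k-b=P_k-c_b^2/2$ is a difference of two numbers
in $[0,\omega_1\rho_1]$. In particular $|\xi_{k+1}-\xi_k|\le\rho_k$ for all $k$.
Also $P_1\le19b/30\le c_b$.

Let $\X=\R\times\R\times\ell^2\times\R$, with points $(\xi,\eta,y,s)$,
$y=(y_1,y_2,\ldots)$, and norm
\[
\max\Big\{|\xi|,\ |\eta|,\ \|y\|_2,\ \sup_{i\ge2}|y_i-y_{i-1}|\Big\}+|s| .
\]
Define $x_0:=0$, $x_1:=(b,0,0,0)$ and
\[
x_k:=\big(\xi_k,\ \rho_1+\dots+\rho_{k-1},\ (\rho_1,\ldots,\rho_{k-1},0,\ldots),\ 0\big),
\qquad k\ge2 .
\]
Then $\|x_{k+1}-x_k\|=\rho_k$. The limit $x_*=(c_b,P_1,(\rho_i)_{i\ge1},0)$
satisfies $\|x_*-x_0\|=c_b$ and $\|x_*-x_1\|=P_1$.

Let $\Y=\ell^\infty$, let $C$ be the cone of nonpositive sequences, and let $F$
have the components $F_k:=\phi_k-s(1-\xi)$, where
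\begin{align*}
\phi_0&:=b-\xi-\xi^2/2,\\
\phi_1&:=\omega_1(\rho_1-\eta)+(\xi-b)^2/2,\\
\phi_k&:=\omega_k(\rho_k-\rho_{k-1}-y_k+y_{k-1})+(y_{k-1}-\rho_{k-1})^2/2,\qquad k\ge2 .
\end{align*}
Each $F_k''$ is a constant bilinear form of norm at most $1$, and $F$ is a
continuous polynomial. Since $\partial_sF_k(0)=-1$ for every $k$, we have
$p_{x_0}\le\|\cdot\|_\infty$. So Robinson's condition and \eqref{eq:maj} hold at
$x_0$.

We claim that $V_{kj}:=F_k(x_j)+F_k'(x_j)(x_{j+1}-x_j)\le0$ for all $k$ and $j$.
First, $V_{00}=0$. For $j\ge1$, since $\phi_0$ vanishes at $\xi=c_b$,
\[
V_{0j}=\phi_0(x_{j+1})+\tfrac12(\xi_{j+1}-\xi_j)^2\le-P_{j+1}+\omega_{j+1}\rho_{j+1}\le0 .
\]
Next, $V_{10}=V_{11}=0$. For $j\ge2$, convexity of $\phi_1$ and \eqref{eq:om} give
\[
V_{1j}\le\phi_1(x_{j+1})\le-\omega_1\rho_2+\tfrac12\omega_1^2\rho_1^2
=\omega_1\rho_2(\omega_1\omega_2-1)\le0 .
\]
For $k\ge2$, \eqref{eq:om} gives $V_{kj}=0$ if $j\ge k-1$, and
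$V_{kj}=\rho_{k-1}(\rho_{k-1}-\omega_k)\le0$ if $j\le k-2$. This proves the claim.

Finally, $F_k(x_k)=\omega_k\rho_k$ and $\|F_k'(x_k)\|\le\omega_k$. So every
solution of the linearized inclusion at $x_k$ has norm at least $\rho_k$. Hence
$\{x_k\}$ is a Newton sequence, and $p_{x_0}(F(x_0))=b=f(0)$.
\end{proof}

\begin{remark}\label{r:quad}
Take $b=9/32$, so that $c_b=1/4$. By \cite[Theorem~7]{Fer},
$\limsup_k e_{k+1}/e_k^2\le1/(2\sqrt{1-2b})=2/\sqrt7$. In the example,
$e_1/e_0^2\ge16\rho_1=81/92>2/\sqrt7$. Thus, unlike for equations, the upper limit
cannot be replaced by a supremum.
\end{remark}

\section{Special cases}\label{sec:spec}
We say that {\bf (H$_L$)} holds if {\bf (H)} holds with $f(t)=Lt^2/2-t+b$, where
$b,L>0$ and $2bL\le1$. This is the affine invariant Lipschitz-like setting of
\cite[Section~3.1]{Fer}. The argument for \eqref{eq:lip} now works on all of
$B(\tilde x,R)$, with $M=L$.

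\subsection{All possible steps and distances under the Lipschitz-like condition}
\label{sec:lip}
\begin{theorem}\label{th:all}
Let $L>0$, and let $\{r_k\}$ and $\{\delta_k\}$ be nonnegative sequences with
$0<2Lr_0\le1$ and $\delta_k\to0$. Put $\tau_k:=\sum_{j<k}r_j$. The following are
equivalent.
\begin{itemize}
\item[i)] Some problem satisfying {\bf (H$_L$)} has a Newton sequence with step
lengths $r_k$ and distances $\delta_k$ to the solution set.
\item[ii)] For all $k\ge0$,
\begin{gather}
(1-L\tau_{k+1})\,r_{k+1}\le\tfrac12Lr_k^2,\label{eq:A1}\\
(1-L\tau_k)(r_k-\delta_k)\le\tfrac12L\delta_k^2,\label{eq:A2}\\
\delta_k\le r_k+\delta_{k+1}.\label{eq:A3}
\end{gather}
\end{itemize}
If ii) holds, the problem can be taken to be a countable system of inequalities in
$\R^4$ with the $\ell^1$ norm, with $b=r_0$ and $e_k=\sum_{j\ge k}r_j$. If equality
holds in \eqref{eq:A1} for all $k$, one quadratic and one linear inequality in
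$\R^3$ suffice.
\end{theorem}
\begin{proof}
Assume i). Since $m_k\le\tau_k\le t_k$, inequality \eqref{eq:A1} follows from
\eqref{eq:O2}. Inequality \eqref{eq:A2} follows from \eqref{eq:low} at $x_k$, from
\eqref{eq:K2}, and from $p_{\tilde x}(-E(x_k,z))\le L\|z-x_k\|^2/2$. Inequality
\eqref{eq:A3} is the triangle inequality.

Assume ii). By scaling, let $L=1$, and put $\omega_k:=1-\tau_k$. By induction,
\eqref{eq:A1} gives $\omega_k>0$ and $r_k\le\omega_k/2$. So $\tau_k$ increases to
some $\tau_\infty\le1$. Define
\[
f_k(t):=\omega_k(\tau_{k+1}-t)+\tfrac12(t-\tau_k)^2,\qquad
f_\infty(t):=\tfrac12(1-t)^2-\tfrac12(1-\tau_\infty)^2 .
\]
All these functions have derivative $t-1$, and \eqref{eq:A1} says that
$f_{k+1}(\tau_{k+1})\le f_k(\tau_{k+1})$. Hence $f_k$ decreases to $f_\infty$.

By \eqref{eq:A3}, $\theta_k:=\tau_k+\delta_k$ is nondecreasing with limit
$\tau_\infty$. So $\alpha_k:=\sqrt{f_\infty(\theta_k)}$ is nonincreasing with limit
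$0$. Inequality \eqref{eq:A2} says that
\begin{equation}\label{eq:fk}
f_k(\theta_k)\le\delta_k^2 ,
\end{equation}
so $\alpha_k\le\delta_k$. Also $\alpha_k\le r_k$. This is clear if
$\delta_k\le r_k$, and otherwise $\alpha_k^2\le f_k(\tau_{k+1})=r_k^2/2$.

\emph{The problem.} Let $\X=\R^4$ with the $\ell^1$ norm and points $(s,u,v,w)$,
and write $\Sigma:=s+u+v+w$. Consider the system
\begin{align*}
\Lambda&:=u+v\le0,\\
Q&:=f_\infty(\Sigma)-v^2\le0,\\
G_k&:=f_k(\Sigma)-(s+u-\tau_k)_+^2-(v+w)^2\le0,\qquad k=0,1,\ldots,
\end{align*}
and the points $x_j:=(\tau_j+\alpha_j,-\alpha_j,0,0)$. The functions $Q$ and $G_k$
are continuously differentiable and piecewise quadratic, with second partial
derivatives $\pm1$. So their derivatives are $1$-Lipschitz. At $x_0$ their values
lie in $[0,r_0]$ and their gradients equal $-(1,1,1,1)$. Thus
$F:=(\Lambda,Q,G_0,G_1,\ldots)$ is continuously differentiable into $\ell^\infty$.

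Robinson's condition holds at $x_0$, since $F'(x_0)(2,-1,0,0)=-(1,1,1,\ldots)$.
Since $F'(x_0)(1,0,0,0)=-(0,1,1,\ldots)$, we have $p_{x_0}(y)\le\|y\|_\infty$
whenever the first component of $y$ is zero. As $\Lambda$ is linear,
\eqref{eq:maj} holds with $L=1$.

\emph{The steps.} Since $0\le\alpha_j-\alpha_{j+1}\le r_j$, the vector
$x_{j+1}-x_j$ has nonnegative entries with sum $r_j$. So its norm is $r_j$, and
$e_j=\sum_{i\ge j}r_i$. We check that it solves the linearized system at $x_j$.
First, $\Lambda(x_{j+1})\le0$. For $k\ge j$, the linearization of $G_k$ takes the
value
\[
f_k(\tau_j)-\omega_jr_j=f_k(\tau_j)-f_j(\tau_j)\le0 ,
\]
and the same computation applies to $Q$. Let $k<j$. On the plane $v=w=0$ and for
$t=s+u\ge\tau_k$, the function $G_k$ equals
$\omega_k(\tau_{k+1}-t)-(t-\tau_k)^2/2$. At $t=\tau_j$ this is nonpositive and has
negative derivative, so the linearized inequality holds again.

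Finally, $G_j(x_j)=\omega_jr_j$ and $\|G_j'(x_j)\|=\omega_j$, so no shorter step
exists. Thus $\{x_j\}$ is a Newton sequence, and {\bf (H$_L$)} holds with $b=r_0$.

\emph{The distances.} The point $z_j:=x_j+(0,0,\alpha_j,\delta_j-\alpha_j)$ is at
distance $\delta_j$ from $x_j$. It satisfies $\Sigma=\theta_j$ and $\Lambda=Q=0$.
For $k\ge j$, \eqref{eq:fk} gives $G_k(z_j)\le f_j(\theta_j)-\delta_j^2\le0$. For
$k<j$, with $D:=\tau_j-\tau_k$,
\[
G_k(z_j)=\omega_k(\tau_{k+1}-\theta_j)+\tfrac12(D+\delta_j)^2-D^2-\delta_j^2\le0 .
\]
So $z_j\in S$.

Conversely, let $x=(s,u,v,w)$ satisfy $\Lambda\le0$ and $Q\le0$, and put
$\gamma:=(|v|-\alpha_j)_+$. From $Q\le0$ and
$(1-\theta_j)^2=(1-\tau_\infty)^2+2\alpha_j^2$ we get
\[
1-\Sigma\le\sqrt{(1-\tau_\infty)^2+2v^2}\le1-\theta_j+\sqrt2\,\gamma .
\]
If $\gamma>0$, some entry of $x-x_j$ is at most $-\gamma$. It is the third entry if
$v<0$. It is the second if $v>0$, because $u+\alpha_j\le\alpha_j-v$. The entries of
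$x-x_j$ have sum $\Sigma-\tau_j$, so in all cases
\[
\|x-x_j\|\ge\Sigma-\tau_j+2\gamma\ge\delta_j+(2-\sqrt2)\gamma\ge\delta_j .
\]
Hence $\operatorname{dist}(x_j,S)=\delta_j$, and i) is proved.

If equality holds in \eqref{eq:A1} for all $k$, then $f_k=f_\infty$, and $Q$ alone
shows that the steps are shortest. We may then delete the $G_k$ and the variable
$w$, and take $z_j:=x_j+(\delta_j-\alpha_j,0,\alpha_j)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:dist}]
Take $L=1$ and $r_k=2^{-k-1}$. Equality holds in \eqref{eq:A1}, and the system in
three variables is \eqref{eq:sys}. Condition \eqref{eq:A2} reads
$\delta_k\ge c\,2^{-k}$, and \eqref{eq:A3} says that $2^{-k}-\delta_k$ is
nonincreasing. If $\delta_0=c$, then $\alpha_0=c$ and $x_0=(c,-c,0)$.

The choice $\delta_0=c$ and $\delta_k=2^{-k}$ for $k\ge1$ gives $e_0=1$ and
$\delta_1=1/2$. So equality holds in \eqref{eq:dist} for $k=0$. For the second
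sequence take $\delta_k=2^{-k}-(1-c)2^{-n(k)}$, where $n(k)$ is the least perfect
square with $n(k)\ge k$. Along the squares, $\delta_{k+1}/\delta_k$ tends to
$1/(2c)=(1+\sqrt2)/2$.
\end{proof}

Theorem~\ref{th:all} also gives the best constants for each value of $bL$.

\begin{corollary}\label{c:h}
Under {\bf (H$_L$)}, with $h:=bL$, every Newton sequence satisfies
\[
e_k\le\frac{1-\sqrt{1-2h}}{\sqrt{1+2h}-1}\,\delta_k,\qquad
\delta_{k+1}\le\frac{1-h-\sqrt{1-2h}}{\sqrt{1+2h}-1}\,\delta_k,\qquad k=0,1,\ldots .
\]
Both constants are attained for every $h\in(0,1/2]$. In particular, $\{\delta_k\}$
is nonincreasing for all such problems and sequences if and only if
$h\le0.4956\ldots$, the real root of $h^3-8h^2+36h-16$.
\end{corollary}
\begin{proof}
The majorant function in Lemma~\ref{l:restart} is $L_kt^2/2-t+r_k$, with
$L_k=L/\sigma_k$. Since $\sigma_k^2-2Lf(t_k)=1-2h$, we have
$L_kr_k\le Lf(t_k)/\sigma_k^2\le h$. Applying \eqref{eq:K1} and \eqref{eq:A2} to
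the sequence started at $x_k$ gives
\[
\lambda_k\le\frac{2r_k}{1+\sqrt{1-2h}},\qquad \delta_k\ge\frac{2r_k}{1+\sqrt{1+2h}} .
\]
The two bounds follow, since $e_k\le\lambda_k$ and $\delta_{k+1}\le\lambda_k-r_k$.
These expressions also show that both constants increase strictly with $h$.

For equality at $k=0$, apply Theorem~\ref{th:all} with $r_k=a_k$,
$\delta_0=(\sqrt{1+2h}-1)/L$ and $\delta_k=t_*-t_k$ for $k\ge1$. The second
constant equals $1$ when $2-h=\sqrt{1+2h}+\sqrt{1-2h}$. Squaring twice gives the
cubic.
\end{proof}

\begin{remark}
A step can move away from $S$ even when the Newton sequence is unique. Let
$\epsilon>0$ and $b=1/(2+2\epsilon)$, and give $\R^3$ the norm
$(1+\epsilon)(|s|+|v|)+|u|$. With $\Sigma=s+u+v$, consider the system
$\Sigma^2/2-\Sigma+b-v^2\le0$, $u+v\le0$. As in the proof of
Theorem~\ref{th:all}, {\bf (H$_L$)} holds at $x_0=(b,-b,0)$ with $L=1+\epsilon$.
The only shortest first step is $(0,b,0)$, and each later shortest step changes
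only $s$. Since $(b,-b,c_b)\in S$, we have $\delta_0\le(1+\epsilon)c_b$. The lower
bound in that proof, with $\alpha_1=0$, gives $\delta_1\ge1-b-\sqrt{1-2b}$. So
$\delta_1/\delta_0\to(1+\sqrt2)/2$ as $\epsilon\to0$.
\end{remark}

\subsection{Convergence rate in Hilbert spaces under the Lipschitz-like condition}
\begin{theorem}\label{th:hil}
If $\X$ is a Hilbert space and {\bf (H$_L$)} holds, then every Newton sequence
satisfies \eqref{eq:half}.
\end{theorem}

The factor $1/2$ is attained by the scalar equation $(1-x)^2/2=0$, started at $0$.
The reductions of Remark~\ref{r:norm} keep the majorant function quadratic. So we
may assume $x_0=0$, $r_0=1/2$ and $L\le1$, and it suffices to prove
$e_1\le e_0/2$. Write
\[
r:=r_1,\qquad m:=\|x_2\|,\qquad \lambda:=\lambda_2,
\]
so that $\lambda\le r\le1/4$. We first show that a long second step cannot turn
sharply.

\begin{lemma}\label{l:turn}
Either $m^2\ge5r^2+1/8$ or $r^2\le1/48$.
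\end{lemma}
\begin{proof}
Let $r>0$ and $n:=(x_2-x_1)/r$. By the Hahn--Banach theorem there is $y^*\in\Y^*$
with $y^*\le p_{x_1}$ and $y^*(F(x_1))=r$. Then $y^*\le0$ on $C$,
$\|y^*F'(x_1)\|\le1$ and $y^*F'(x_1)n\le-1$. So $y^*F$ has gradient $-n$ at $x_1$.

Put $\kappa:=\|y^*F'(0)\|$. Since $y^*\le0$ on $C$, we have
$y^*\le\kappa p_{x_0}$, and in particular $\kappa>0$. By \eqref{eq:lip}, the
function $\varphi:=y^*F/\kappa$ has a $1$-Lipschitz gradient on $B[0,1/2]$. With
$\tau:=1/\kappa$,
\[
\|\nabla\varphi(0)\|=1,\quad \nabla\varphi(x_1)=-\tau n,\quad \varphi(x_1)=\tau r,\quad
\varphi(0)+\langle\nabla\varphi(0),x_1\rangle\le0 .
\]
Let $g:=\nabla\varphi(x_1)-\nabla\varphi(0)$. Then $\|g\|\le1/2$ and
$\|\tau n+g\|=1$. Hence $\tau\ge1/2$ and $\tau+\langle g,n\rangle\ge\sqrt3/2$.

At the point $(x_1+g)/2\in B[0,1/2]$, compare the upper Taylor bound for $\varphi$
from $0$ with the lower Taylor bound from $x_1$. This is the usual two-point
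inequality for functions with Lipschitz gradient (see \cite{THG}), and it gives
\[
\tau r\le\varphi(x_1)-\varphi(0)-\langle\nabla\varphi(0),x_1\rangle
\le\tfrac12\langle g,x_1\rangle+\tfrac14\big(\tfrac14-\|g\|^2\big).
\]
Add $r\langle g,n\rangle$ to both sides, and put
$\nu:=\max\{\|x_2-x_1/2\|,1/4\}$. Then
\[
\tfrac{\sqrt3}{2}\,r\le\nu\|g\|+\tfrac14\big(\tfrac14-\|g\|^2\big)\le\nu/2 ,
\]
because the middle expression is nondecreasing in $\|g\|\in[0,1/2]$. Thus
$3r^2\le\nu^2$. Since $\|x_2-x_1/2\|^2=m^2/2+r^2/2-1/16$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hil}]
By \eqref{eq:O2}, $(1-m-\sum_{2\le i<k}r_i)\,r_k\le r_{k-1}^2/2$ for $k\ge2$.
Summing over $k$ gives
\begin{equation}\label{eq:tail}
2(1-m)\lambda\le r^2+\lambda^2 .
\end{equation}
For every $x$ we have $4\|x-x_1\|^2-\|x\|^2=3\|x-\frac43x_1\|^2-\frac13$. So
$e_1\le e_0/2$ means $\|x_*-\frac43x_1\|\le\frac13$. This holds if
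$\|x_2-\frac43x_1\|\le\frac13-\lambda$, which by the same identity is equivalent to
\begin{equation}\label{eq:goal}
m^2\ge4r^2+2\lambda-3\lambda^2 .
\end{equation}

Suppose first that $y:=4\lambda\in[4/9,1]$. By \eqref{eq:tail} and $r\le1/4$, we
have $m\ge(8y-y^2-1)/(8y)>0$. Hence
\begin{align*}
64y^2\big(m^2-\tfrac14-2\lambda+3\lambda^2\big)
&\ge(8y-y^2-1)^2-16y^2-32y^3+12y^4\\
&=(1-y)(1-15y+35y^2-13y^3).
\end{align*}
The cubic factor increases on $[4/9,1]$ and equals $77/729$ at $4/9$. So
\eqref{eq:goal} holds.

Now let $\lambda\le1/9$. The right-hand side of \eqref{eq:goal} is at most
$47/108<4/9$, so we may assume $m\le2/3$. Then \eqref{eq:tail} gives
$r^2\ge\frac23\lambda-\lambda^2$. In the first case of Lemma~\ref{l:turn},
\eqref{eq:goal} follows from $\frac43\lambda-2\lambda^2\le10/81<1/8$. In the second
case, $\lambda\le9r^2/5\le3/80$, and by Lemma~\ref{l:GT}
\[
e_1\le r+\lambda<0.19<c/2\le e_0/2 .\qedhere
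\]
\end{proof}

\section{Final remarks}\label{sec:fin}
The constants in Theorems~\ref{th:lim} and~\ref{th:dist} do not depend on $f$.
They therefore also hold for all the perturbed starting points of the robust
theorem \cite[Theorem~8]{Fer}, whose proof verifies {\bf (H)} at each of them.

Two questions in Hilbert spaces remain open. We do not know whether
Theorem~\ref{th:hil} extends to all majorant functions. Nor do we know the best
factor for the distance, beyond the fact that it lies in
$[2-\sqrt2,\sqrt3/2]$. For the lower bound, consider the inequality
$\frac12(1-s)^2-\frac12(v-c/2)_+^2\le0$ in the Euclidean plane. It satisfies
{\bf (H$_L$)} at the origin with $L=1$ and $b=1/2$, and it has $x_1=(1/2,0)$,
$\delta_0=(1+c/2)/\sqrt2$ and $\delta_1=1/2$. So even in the Euclidean plane, one
step need not halve the distance to the solution set.

\begin{thebibliography}{99}
\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and
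Solution Mappings}, Springer, 2009.

\bibitem{Fer} O. P. Ferreira, A robust semi-local convergence analysis of Newton's
method for cone inclusion problems in Banach spaces under affine invariant majorant
condition, arXiv:1403.2462 (2014). Results are numbered as in the arXiv version.

\bibitem{FGO} O. P. Ferreira, M. L. N. Gon\c calves and P. R. Oliveira, Convergence
of the Gauss--Newton method for convex composite optimization under a majorant
condition, \emph{SIAM J. Optim.} 23 (2013), 1757--1783.

\bibitem{FSi} O. P. Ferreira and G. N. Silva, Inexact Newton's method to nonlinear
functions with values in a cone, arXiv:1510.01947.

\bibitem{FSi17} O. P. Ferreira and G. N. Silva, Kantorovich's theorem on Newton's
method for solving strongly regular generalized equation, arXiv:1604.04569.

\bibitem{FS09} O. P. Ferreira and B. F. Svaiter, Kantorovich's majorants principle
for Newton's method, \emph{Comput. Optim. Appl.} 42 (2009), 213--229.

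\bibitem{GT} W. B. Gragg and R. A. Tapia, Optimal error bounds for the
Newton--Kantorovich theorem, \emph{SIAM J. Numer. Anal.} 11 (1974), 10--13.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v s, Any nonincreasing
convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17
(1996), 465--469.

\bibitem{LN} C. Li and K. F. Ng, Convergence analysis of the Gauss--Newton method
for convex inclusion and convex-composite optimization problems, \emph{J. Math.
Anal. Appl.} 389 (2012), 469--485.

\bibitem{Rob} S. M. Robinson, Extension of Newton's method to nonlinear functions
with values in a cone, \emph{Numer. Math.} 19 (1972), 341--347.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Exact worst-case
performance of first-order methods for composite convex optimization,
\emph{SIAM J. Optim.} 27 (2017), 1283--1313.
\end{thebibliography}
\end{document}
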